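\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}_h}
\newcommand{\e}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}[1]{{\boldsymbol{#1}}}
\newcommand{\va}{\vc{\alpha}}
\newcommand{\vaopt}{\vc{\alpha}^{\mathrm{opt}}}

\begin{document}
\title[ANC with an Unknown Secondary Path]{\Large Active Noise Control with an Unknown Secondary Path for Almost Every Sampling Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Filtered-$x$ algorithms need a model of the secondary path, which is usually learned on line by emitting auxiliary noise. In this article, we show that a sampled-data system can learn the path from its own anti-noise, for almost every sampling period. The noise may be any bounded Lipschitz signal that does not depend on the period. We assume a persistently exciting reference sampled twice per period, a continuous-time error measurement, and prior bounds on the memory, order, decay rate and gain of the path. The error energy over $T$ periods is compared with that of the best FIR filter in hindsight, among filters of given length whose norm lies in a fixed compact interval excluding zero. If the period is drawn once from an interval of relative length $\eps$, a deterministic algorithm has mean excess energy $O(\eps^{-1}\log T)$. For every causal controller with bounded output, the worst-case mean excess is at least of order $\log T+\min\{\sqrt T,\eps^{-1}\}$. Thus a prescribed period costs at least $\sqrt T$, while any fixed positive tolerance gives the optimal order $\log T$.
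\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
In \emph{active noise control} (ANC), a digital filter processes a reference measurement of the noise and drives a loudspeaker, so that the sound at an error microphone becomes small~\cite{EllNel93}. The standard method for tuning the filter is the \emph{filtered-$x$ algorithm}~\cite{Mor80}. It needs no model of the primary path, but it does need a model of the secondary path, from the loudspeaker to the error microphone.

The secondary path is a continuous-time system. Nagahara, Hamaguchi and Yamamoto~\cite{NagHamYam13} therefore took the continuous-time error energy as the cost. Using lifting~\cite{Yam94,CheFra}, they derived the Wiener solution and a sampled-data filtered-$x$ algorithm. They assume noise of finite energy and a known secondary path. We ask what it costs to reach their optimum when the noise persists and the secondary path is unknown.

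Several methods are available for learning the path during operation. In~\cite{EriAll89}, random noise is added to the loudspeaker input. However, this noise is heard at the error microphone. Methods without auxiliary noise are studied in~\cite{Yua06,Hu18}; for example, \cite{Hu18} obtains identifiability from the length or the time variation of the control filter. These are discrete-time analyses, and they do not bound the excess energy for arbitrary noise.

The same difficulty appears in online control, where the excess cost over the best fixed controller is called \emph{regret}. For an unknown system with arbitrary bounded disturbances and strongly convex costs, regret of order $\sqrt T$ is attainable up to logarithms~\cite{Sim20}. This order is necessary even for Gaussian disturbances~\cite{SimFos20,CasCohKor20}. Logarithmic regret is known under stochastic noise in special cases, such as self-tuning regulation of minimum-phase plants~\cite{Guo95} and partly known dynamics~\cite{CasCohKor20}.

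A sampled-data system has a further source of information: the anti-noise is synchronized with the clock, and the noise need not be. For stationary stochastic noise, this cyclostationarity has long been used in identification~\cite{Gar90}, including closed-loop identification by output over-sampling~\cite{WanCheHua04,SunSan09}. Our estimator belongs to this family. The new point is that no stochastic model is needed. A given signal can be strongly correlated with some clocks, but a Fourier estimate shows that it cannot be so with many.

Building on this observation, this article proposes a filtered-$x$ algorithm that emits no auxiliary noise. We assume bounded Lipschitz noise independent of the clock, a persistently exciting reference, and prior bounds on the secondary path. The comparison filters have norm in a fixed interval $[a,A]$ with $a>0$. The algorithm uses the continuous-time error, two reference samples per period, and one extra tap that is active only while the filter is nearly zero. We prove the following.
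\begin{itemize}
\item The regret is $O(\log T\,(\log\log T)^2)$ for almost every sampling period. Its mean over an interval of periods of relative length $\eps$ is $O(\eps^{-1}\log T)$.
\item Outside a set of periods of Hausdorff dimension zero, the filter converges to the Wiener solution whenever that solution exists and has norm in $[a,A]$.
\item Every controller with bounded output has worst-case mean regret at least of order $\log T+\min\{\sqrt T,\eps^{-1}\}$. This holds even if it uses auxiliary noise and observes the reference continuously.
\end{itemize}
The lower bound holds under the same assumptions as the upper bound. Hence the improvement from $\sqrt T$ to $\log T$ is due to the choice of the clock. The order $\log T$ cannot be improved even when the secondary path is known.

The paper is organized as follows. Section~\ref{sec:problem} states the problem. Section~\ref{sec:algorithm} gives the algorithm with its identification, regret and convergence theorems. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conc} concludes.

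\subsection*{Notation}
\begin{description}
\item[$|\cdot|$, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$] the Euclidean norm, the $L^2$ norm and the $L^2$ inner product.
\item[$f_k$] for a continuous-time signal $f$, its lifted component $f_k(\theta)=f(kh+\theta)$, $\theta\in[0,h)$.
\item[$f*y$] the signal $\sum_{n\geq0}f(t-nh)y[n]$.
\item[$z^{-1}$] the delay by one sampling period $h$.
\item[$\mathbb{D}$] the set $\{1,2,4,8,\ldots\}$.
\end{description}

\section{Problem Formulation}
\label{sec:problem}
We choose the unit of time so that the sampling period $h$ lies in $[1,2]$. Let $x$ be the reference signal and $d$ the noise at the error microphone. The controller output $y[n]$ passes through a zero-order hold and the secondary path $F(s)$. If $g$ is the response of $F$ to the unit pulse on $[0,h)$, the error is
\[
 e=d-g*y .
\]
Put
\[
 X(t):=\bigl[x(t),x(t-h),\ldots,x(t-(N-1)h)\bigr]^\top,\qquad
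 \vc{u}:=g*\{X(nh)\}.
\]
A fixed FIR filter $y[n]=\va^\top X(nh)$ gives the error $d-\va^\top\vc{u}$. For an integer $T\geq2$ and constants $0<a\leq A$, define
\[
 J_T:=\int_0^{Th}e^2\,\dd t,\qquad
 J_T(\va):=\int_0^{Th}(d-\va^\top\vc{u})^2\,\dd t,\qquad
 R_T:=J_T-\min_{a\leq|\va|\leq A}J_T(\va).
\]
When the Wiener solution of~\cite{NagHamYam13} on $[0,Th]$ has norm in $[a,A]$, the regret $R_T$ is the excess energy over that solution.

\begin{problem}
Find a causal controller that knows neither the primary nor the secondary path, and for which $R_T$ grows as slowly as possible.
\end{problem}

Fix $r\in(0,1)$. We say that $f\in L^2$, vanishing for $t<0$, has \emph{type} $(M,\nu)$ if there is a real polynomial $q=\prod_{i=1}^{\nu}(1-z_iz^{-1})$, with all $|z_i|\leq r$, such that $qf$ vanishes outside $[0,Mh)$. Let $\G$ be the set of $f$ of type $(M,\nu)$ with $\|f\|\leq B$.

\begin{assumption}
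\label{ass}
The noise and the secondary path satisfy the following.
\begin{enumerate}
\item The signals $x$ and $d$ do not depend on $h$. They vanish for $t\leq0$, are bounded by $B$, and are $B$-Lipschitz.
\item The pulse response satisfies $g\in\G$ and $\|g\|\geq1/B$.
\end{enumerate}
\end{assumption}

No relation between $x$ and $d$ is required. Every nonzero, stable and proper rational $F$, with or without a delay, satisfies the second condition for all $h\in[1,2]$ with suitable $M,\nu,r,B$. Indeed, one takes $z_i=\e^{s_ih}$, where the $s_i$ are the poles of $F$. The case $\nu=0$ is the infinite-dimensional class of all pulse responses of duration $Mh$ with the stated norm bounds. There is no condition on the sign, phase or zeros of $F$.

Next we quantify excitation. Fix $\lambda>0$, put $Q:=2(M+\nu+N)$, and let
\[
 \vc{x}[n]:=\bigl[x(nh-ih/2)\bigr]_{i=0,\ldots,Q-1}\in\Real^Q .
\]
Let $W_T=W_T(h)$ be the least number $W\geq1$ such that
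\begin{equation}
 \sum_{k=m}^{n-1}\vc{x}[k]\vc{x}[k]^\top\geq\bigl(\lambda(n-m)-W\bigr)I,
 \qquad 0\leq m<n\leq T.
 \label{eq:PE}
\end{equation}
We call $x$ \emph{persistently exciting} if $W_T=O(\log T)$ uniformly over the periods under consideration. For example, if $x$ is eventually a sum of at least $Q/2$ sinusoids with distinct frequencies in $(0,\pi/2)$, then $W_T$ is bounded for small $\lambda$. The logarithm leaves room for random signals; see Lemma~\ref{lem:random}.

The \emph{design data} $N,M,\nu,r,B,\lambda,a,A$ and the period $h$ are known to the controller. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the design data and may change from line to line.

Elements of $\G$ and their differences have type $(M+\nu,2\nu)$. Let $f$ have this type, and put $p=qf$ and $\rho:=(1+r)/2$. The coefficients of $q$ have absolute sum at most $4^\nu$. Those of $1/q$ are dominated by the coefficients of $(1-rz^{-1})^{-2\nu}$. Hence
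\begin{equation}
 c\|f\|\leq\|p\|\leq C\|f\|,\qquad \|f_k\|\leq C\rho^k\|f\| .
 \label{eq:decay}
\end{equation}

\section{Self-Tuning Filtered-$x$ Algorithm}
\label{sec:algorithm}
In this section, we first show that the noise is almost uncorrelated with almost every clock. We then use this fact to identify the secondary path in closed loop and to bound the regret. Assumption~\ref{ass} is in force throughout.

\subsection{Correlation between Noise and Clock}
Define
\[
 S_n(h):=1+\max_{b\in\{x,d\}}\ \max_{m\leq n}\ \sup_{\tau\in\Real}\
 \frac{1}{1+|\tau|}\Biggl|\sum_{i=0}^{2m-1}(-1)^i\,x(ih/2)\,b(ih/2+\tau)\Biggr| .
\]
The sum compares a correlation taken at the sampling instants with the same correlation taken half a period later. Put
\[
 \Lambda_n(h):=\sum_{m\in\mathbb{D},\,m\leq n}S_m(h),\qquad
 \Xi_T(h):=\sum_{n\in\mathbb{D},\,n<T}\frac{\Lambda_n(h)^2}{n}.
\]
These functions depend neither on $F$ nor on the controller.

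\begin{lemma}
\label{lem:clock}
The function $\Xi_T$ has the following properties.
\begin{enumerate}
\item $\int_1^2\Xi_T(h)\,\dd h\leq C\log T$.
\item $\Xi_T(h)=o\bigl(\log T\,(\log\log T)^2\bigr)$ for almost every $h$.
\item $\Xi_T(h)=o(T)$ for all $h$ outside a set of Hausdorff dimension zero.
\end{enumerate}
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:clock}. \hfill$\square$

The filter coefficients will depend on $h$ in a complicated way, but they will vary slowly. We call a sequence $v[n]$ \emph{slow} if $|v[n]|\leq C$ and $|v[n+1]-v[n]|\leq C/(n+1)$. A slow sequence satisfies
\begin{equation}
 |v[n]-v[n-k]|\leq \frac{Ck(k+1)}{n+1},\qquad 0\leq k\leq n.
 \label{eq:slow}
\end{equation}
If $v$ is slow and $P[m]:=\sum_{i<m}D[i]$, summation by parts gives
\begin{equation}
 \Bigl|\sum_{m<n}v[m]D[m]\Bigr|\leq C|P[n]|+C\sum_{m=1}^{n-1}\frac{|P[m]|}{m}.
 \label{eq:abel}
\end{equation}
In particular, for $n\in\mathbb{D}$, $0\leq k\leq N$, $b\in\{x,d\}$ and $\tau\in\Real$,
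\begin{multline}
 \Bigl|\sum_{m<n}v[m]\Bigl(x\bigl((m-k)h\bigr)b(mh+\tau)
 -x\bigl((m-k+\tfrac12)h\bigr)b\bigl((m+\tfrac12)h+\tau\bigr)\Bigr)\Bigr|\\
 \leq C(1+|\tau|)\Lambda_n .
 \label{eq:corr}
\end{multline}
Indeed, since $x$ is causal, the unweighted partial sums are those in the definition of $S_n$, with lag $\tau+kh$. The estimate holds at each $h$ for all slow sequences with the given constants, so $v$ may depend on $h$ and on the data.

\subsection{Adaptive Algorithm}
The algorithm has parameters $\mu>0$ and $\kappa\in(0,1]$. It maintains a filter $\va[n]\in\Real^N$ and a model $\hat g[n]\in\G$, both initially zero. Put
\[
 \eta[n]:=\max\{\kappa-|\va[n]|,0\},\qquad
 \bar\va[n]:=\begin{bmatrix}\va[n]\\ \eta[n]\end{bmatrix},\qquad
 \bar X(t):=\begin{bmatrix}X(t)\\ x(t-Nh)\end{bmatrix}.
\]
The extra tap $\eta[n]$ vanishes when $|\va[n]|\geq\kappa$, and it ensures $|\bar\va[n]|\geq\kappa/\sqrt2$. The controller computes
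\begin{equation}
 y[n]:=\bar\va[n]^\top\bar X(nh),\qquad
 \check y[n]:=\bar\va[n]^\top\bar X(nh+h/2).
 \label{eq:output}
\end{equation}
Only $y[n]$ is sent to the loudspeaker. The number $\check y[n]$ is computed half a period later and is used for identification.

At each time $nh$ with $n\in\mathbb{D}$, a candidate $f\in\G$ gives an estimate of the noise,
\[
 d^f:=(e+f*y)\,\mathbf{1}_{[0,nh)} .
\]
We test its correlation with the clock by
\[
 Z^f(\tau):=\sum_{m<n}\Bigl(y[m]\,d^f(mh+\tau)-\check y[m]\,d^f(mh+h/2+\tau)\Bigr),\qquad\tau\geq0 .
\]
With $\|Z\|_\rho^2:=\sum_{k\geq0}\rho^k\|Z_k\|^2$, choose any $\hat g[n]\in\G$ such that
\begin{equation}
 \|Z^{\hat g[n]}\|_\rho\leq 1+\inf_{f\in\G}\|Z^f\|_\rho ,
 \label{eq:fit}
\end{equation}
and keep $\hat g[m]=\hat g[n]$ for $n\leq m<2n$. The map $f\mapsto Z^f$ is affine, so for $\nu=0$ this is a least-squares problem on a ball.

Finally, the filter is updated in every period by the filtered-$x$ rule
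\begin{equation}
 \va[n+1]=\Pi\Bigl(\va[n]+\frac{\mu}{n+1}\vc{s}[n]\Bigr),\qquad
 \vc{s}[n]:=\int_{nh}^{(n+1)h}e(t)\,\bigl(\hat g[n]*\{X(mh)\}\bigr)(t)\,\dd t,
 \label{eq:update}
\end{equation}
where $\Pi$ is the projection onto the ball $|\va|\leq A$.

By \eqref{eq:decay}, the quantities $|y[n]|$, $|\check y[n]|$, $\|e_n\|$ and $|\vc{s}[n]|$ are bounded independently of $\mu$ and $\kappa$. Hence $\va[n]$ and $\bar\va[n]$ are slow. In the rest of this section, $C$ may also depend on $\mu$ and $\kappa$, which will be fixed in terms of the design data.

\subsection{Identification of the Secondary Path}
The following lemma transfers the excitation of $x$ to the output of a slowly varying filter.

\begin{lemma}
\label{lem:excite}
Let $f$ have type $(M+\nu,2\nu)$, let $\vc{v}[n]\in\Real^{N+1}$ be slow, and let $\sigma\in\{0,1\}$. Put
\[
 w(t):=\sum_{m\geq0}\vc{v}[m]^\top\Bigl(f(t-mh)\bar X(mh)-\sigma f(t-mh-h/2)\bar X(mh+h/2)\Bigr).
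\]
Then, for every integer $T\geq1$,
\[
 \int_0^{Th}w^2\,\dd t\geq\|f\|^2\Bigl(c_0\sum_{n<T}|\vc{v}[n]|^2-CW_T\Bigr),
\]
where $c_0>0$ depends only on $N,M,\nu,r,\lambda$.
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:excite}. \hfill$\square$

\begin{theorem}[Identification]
\label{thm:ident}
For every $h\in[1,2]$ and $n\in\mathbb{D}$,
\[
 \|\hat g[n]-g\|\leq C\,\frac{W_n+\Lambda_n}{n}.
\]
\end{theorem}
{\bf Proof:}
For the true path, $d^g=d\,\mathbf{1}_{[0,nh)}$. Removing this truncation changes $Z^g(\tau)$ by at most $C(1+\tau)$. Hence \eqref{eq:corr} gives $|Z^g(\tau)|\leq C(1+\tau)\Lambda_n$, and so $\|Z^g\|_\rho\leq C\Lambda_n$. By \eqref{eq:fit}, the same bound holds for $Z^{\hat g[n]}$. Put $\Delta:=\hat g[n]-g$. The Cauchy--Schwarz inequality and \eqref{eq:decay} give
\begin{equation}
 \langle\Delta,Z^{\hat g[n]}-Z^g\rangle\leq C\|\Delta\|\Lambda_n .
 \label{eq:upper}
\end{equation}

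We now bound this inner product from below. Let $w:=\Delta*y$ and $\check w(t):=(\Delta*\check y)(t-h/2)$. Since $d^{\hat g[n]}-d^g=w\mathbf{1}_{[0,nh)}$, a change of variables gives
\begin{equation}
 \begin{split}
 \langle\Delta,Z^{\hat g[n]}-Z^g\rangle
 &=\int_0^{nh}w(w-\check w)\,\dd t\\
 &=\frac12\int_0^{nh}(w-\check w)^2\,\dd t+\frac12\int_0^{nh}(w^2-\check w^2)\,\dd t .
 \end{split}
 \label{eq:split}
\end{equation}
By Lemma~\ref{lem:excite} with $\sigma=1$ and $\vc{v}=\bar\va$,
\[
 \int_0^{nh}(w-\check w)^2\,\dd t\geq\|\Delta\|^2\bigl(c_0\kappa^2n/2-CW_n\bigr).
\]

The last integral in \eqref{eq:split} involves $y[m]$ and $\check y[m]$ only for $m<n$. Keep these inputs and extend the integral to $[0,\infty)$. By \eqref{eq:decay}, this changes it by at most $C\|\Delta\|^2$. The extended integral equals
\[
 \sum_{l\in\Z}\langle\Delta,\Delta(\cdot+lh)\rangle
 \sum_{0\leq m<n-|l|}\bigl(y[m]y[m+|l|]-\check y[m]\check y[m+|l|]\bigr).
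\]
The inner products are at most $C\rho^{|l|}\|\Delta\|^2$ in modulus. Extending the inner sum to all $m<n$ changes it by at most $C|l|$. Expand its terms by \eqref{eq:output}. The weights $\bar\alpha_k[m]\bar\alpha_{k'}[m+|l|]$ are slow, uniformly in $l$. Thus \eqref{eq:corr}, with $b=x$ and $\tau=(|l|-k')h$, bounds the inner sum by $C(1+|l|)\Lambda_n$. The last integral in \eqref{eq:split} is therefore at most $C\|\Delta\|^2\Lambda_n$ in modulus.

Together with \eqref{eq:upper}, we obtain
\[
 n\|\Delta\|^2\leq C(W_n+\Lambda_n)\|\Delta\|^2+C\Lambda_n\|\Delta\| .
\]
Since $\|\Delta\|\leq2B$, the theorem follows. \hfill$\square$

\subsection{Regret and Convergence}
We now state the main result. Its proof combines Theorem~\ref{thm:ident} with the analysis of online gradient descent in~\cite{HazAgaKal07}. As in~\cite{SimSinHaz20}, an enlarged step size makes the model error enter quadratically.

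\begin{theorem}[Regret bound]
\label{thm:main}
There exist $\mu$, $\kappa$ and $C$, depending only on the design data, such that the algorithm \eqref{eq:output}--\eqref{eq:update} satisfies
\begin{equation}
 R_T\leq C\bigl(\log T+W_T(h)+\Xi_T(h)\bigr)
 \label{eq:main}
\end{equation}
for all $h\in[1,2]$, all $T\geq2$, and all $x,d,F$ satisfying Assumption~\ref{ass}. In particular, let $0<\eps\leq1$ and let $x$ be persistently exciting for $h\in[1,1+\eps]$, say $W_T(h)\leq W\log T$. Then:
\begin{enumerate}
\item The mean of the right-hand side of \eqref{eq:main} over $h\in[1,1+\eps]$ is at most $C(W+\eps^{-1})\log T$.
\item For almost every $h\in[1,1+\eps]$, we have $R_T\leq\log T\,(\log\log T)^2$ for all large $T$. The exceptional set does not depend on $F$.
\end{enumerate}
\end{theorem}
{\bf Proof:}
In this proof, $K$ denotes constants that do not depend on $\mu$ or $\kappa$. Fix $\va^*$ with $a\leq|\va^*|\leq A$. Put
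\[
 \vc{v}[n]:=\va[n]-\va^*,\qquad
 \ell_n(\va):=\|d_n-\va^\top\vc{u}_n\|^2,\qquad
 \Delta[n]:=\hat g[n]-g .
\]
Write $e_n=d_n-\va[n]^\top\vc{u}_n+\zeta_n$. The remainder $\zeta_n$ comes from the variation of the filter and from the extra tap. By \eqref{eq:decay} and \eqref{eq:slow},
\[
 \|\zeta_n\|\leq\frac{C}{n+1}+K\sum_{k=0}^n\rho^k\eta[n-k].
\]
Hence
\begin{equation}
 \sum_{n<T}\|\zeta_n\|\leq C\log T+K\sum_{n<T}\eta[n].
 \label{eq:zeta}
\end{equation}
We also have $\bigl|\|e_n\|^2-\ell_n(\va[n])\bigr|\leq K\|\zeta_n\|$ and
\[
 \bigl|\nabla\ell_n(\va[n])+2\vc{s}[n]\bigr|\leq K\bigl(\|\zeta_n\|+\|\Delta[n]\|\bigr).
\]
Put $\gamma:=c_0/(8B^2)$. Since $\ell_n$ is quadratic,
\begin{equation}
 \begin{split}
 \ell_n(\va[n])-\ell_n(\va^*)
 &=\nabla\ell_n(\va[n])^\top\vc{v}[n]-\|\vc{v}[n]^\top\vc{u}_n\|^2\\
 &\leq-2\vc{s}[n]^\top\vc{v}[n]-\|\vc{v}[n]^\top\vc{u}_n\|^2\\
 &\qquad+\gamma|\vc{v}[n]|^2+K\|\Delta[n]\|^2+K\|\zeta_n\| .
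 \end{split}
 \label{eq:step}
\end{equation}

The projection does not increase the distance to $\va^*$, so
\[
 -2\vc{s}[n]^\top\vc{v}[n]\leq\frac{n+1}{\mu}\bigl(|\vc{v}[n]|^2-|\vc{v}[n+1]|^2\bigr)+\frac{C}{n+1}.
\]
Choose $\mu:=1/\gamma$. Summation gives
\[
 -2\sum_{n<T}\vc{s}[n]^\top\vc{v}[n]\leq\gamma\sum_{n<T}|\vc{v}[n]|^2+C\log T .
\]

Next let $w:=g*\{\vc{v}[m]^\top X(mh)\}$. By \eqref{eq:decay} and \eqref{eq:slow}, $\|w_n-\vc{v}[n]^\top\vc{u}_n\|\leq C/(n+1)$. Apply Lemma~\ref{lem:excite} with $f=g$ and $\sigma=0$, appending a zero entry to $\vc{v}[n]$. This gives
\begin{equation}
 \sum_{n<T}\|\vc{v}[n]^\top\vc{u}_n\|^2\geq\frac12\int_0^{Th}w^2\,\dd t-C
 \geq4\gamma\sum_{n<T}|\vc{v}[n]|^2-CW_T .
 \label{eq:curv}
\end{equation}

It remains to absorb the term $K\sum\eta[n]$ that comes from \eqref{eq:zeta}. Let $\kappa\leq a/2$. If $\eta[n]>0$, then $|\vc{v}[n]|\geq a/2$. Hence $\eta[n]\leq4\kappa a^{-2}|\vc{v}[n]|^2$ for all $n$. Choose $\kappa$ so small that $4K\kappa a^{-2}\leq\gamma$. Summing \eqref{eq:step}, we obtain
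\begin{multline}
 \max\Bigl\{J_T,\ \sum_{n<T}\ell_n(\va[n])\Bigr\}-J_T(\va^*)+\gamma\sum_{n<T}|\vc{v}[n]|^2\\
 \leq C\Bigl(\log T+W_T+\sum_{n<T}\|\Delta[n]\|^2\Bigr).
 \label{eq:total}
\end{multline}
Finally, Theorem~\ref{thm:ident} and $\|\Delta[n]\|\leq2B$ give
\begin{equation}
 \sum_{n<T}\|\Delta[n]\|^2
 \leq C+C\sum_{n\in\mathbb{D},\,n<T}\Bigl(\min\Bigl\{n,\frac{W_T^2}{n}\Bigr\}+\frac{\Lambda_n^2}{n}\Bigr)
 \leq C(W_T+\Xi_T).
 \label{eq:modelsum}
\end{equation}
This proves \eqref{eq:main}. The two consequences follow from Lemma~\ref{lem:clock}. \hfill$\square$

The same estimate gives convergence under a weaker excitation condition.

\begin{theorem}[Convergence to the Wiener solution]
\label{thm:conv}
Let $\mu$ and $\kappa$ be as above. For all $h\in[1,2]$ outside a set of Hausdorff dimension zero, which depends only on $x$ and $d$, the following holds. Suppose that $W_T(h)=o(T)$ and that the limits
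\[
 \Phi:=\lim_{T\to\infty}\frac1T\int_0^{Th}\vc{u}\vc{u}^\top\dd t,\qquad
 \vc{\beta}:=\lim_{T\to\infty}\frac1T\int_0^{Th}d\,\vc{u}\,\dd t
\]
exist. Then $\Phi>0$ and $\hat g[n]\to g$ in $L^2$. If $\vaopt:=\Phi^{-1}\vc{\beta}$ has norm in $[a,A]$, then $\va[n]\to\vaopt$, and $\eta[n]=0$ for all large $n$.
\end{theorem}
{\bf Proof:}
By Lemma~\ref{lem:clock}, we may assume $\Xi_T=o(T)$. Then $\Lambda_n=o(n)$, and Theorem~\ref{thm:ident} gives $\hat g[n]\to g$. Inequality \eqref{eq:curv} also holds for constant $\vc{v}$, which gives $\Phi>0$.

Take $\va^*=\vaopt$. The partial sums of $\int_0^h\vc{u}_n\vc{u}_n^\top\dd\theta-\Phi$ and of $\int_0^hd_n\vc{u}_n\dd\theta-\vc{\beta}$ are $o(n)$. Hence \eqref{eq:abel} gives
\[
 \sum_{n<T}\ell_n(\va[n])-J_T(\vaopt)=\sum_{n<T}\vc{v}[n]^\top\Phi\vc{v}[n]+o(T).
\]
By \eqref{eq:total} and \eqref{eq:modelsum}, $\sum_{n<T}|\vc{v}[n]|^2=o(T)$. If $|\vc{v}[n]|\geq\theta>0$, then slowness gives $|\vc{v}[m]|\geq\theta/2$ for $n\leq m\leq(1+c\theta)n$. This can happen for only finitely many $n$, so $\vc{v}[n]\to\vc{0}$. The last claim follows from $\kappa\leq a/2$. \hfill$\square$

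\section{Performance Limitation}
\label{sec:lower}
In this section, we show that the order $\log T$ is optimal, and that the dependence on $\eps$ is optimal up to a logarithm for $\eps\geq T^{-1/2}$. A \emph{controller} is now any measurable rule that computes $y[n]$ from $h$, a random seed, and the whole past of $x$ and $e$ before time $nh$. It may depend on $T$ and $\eps$. We require only $|y[n]|\leq Y$ for a fixed $Y$.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $M=8$, $\nu=0$, $\lambda=1/2$, $a=1/4$, $A=2$, and let $B$ be a sufficiently large absolute constant. For any $N\geq1$ and $Y>0$ there are $c,C>0$ with the following property. For every $\eps\in[0,1]$, every $T\geq2$ and every controller, there exist $x$, $d$ and $F$, independent of $h$, which satisfy Assumption~\ref{ass} and $W_T(h)\leq C\log T$ for all $h\in[1,2]$, and for which
\[
 \E R_T\geq c\bigl(\log T+\min\{\sqrt T,\eps^{-1}\}\bigr)-C .
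\]
The expectation is over the seed and over $h$, uniform on $[1,1+\eps]$; for $\eps=0$ we take $h=1$. If $a=1/4$ is replaced by $a=0$, the lower bound $c\sqrt T-C$ holds for every $\eps$.
\end{theorem}

The last statement shows that the restriction $a>0$ in Theorem~\ref{thm:main} cannot be removed.

We prepare two lemmas. Let $\varphi\geq0$ be smooth and supported in $[-1,1]$, with $\sum_{i\in\Z}\varphi(t-i)^2=1$. With independent uniform signs $\omega_i$, put
\begin{equation}
 x(t):=\sum_{i\geq1}\omega_i\,\varphi(8t-i).
 \label{eq:x}
\end{equation}
This signal has mean zero, nonnegative covariances, and unit variance for $t\geq1/8$. Its restrictions to sets at distance at least $1/4$ are independent.

\begin{lemma}
\label{lem:random}
Let $\lambda=1/2$. With probability at least $1-1/T$, the signal \eqref{eq:x} satisfies $W_T(h)\leq C\log T$ for all $h\in[1,2]$.
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:random}. \hfill$\square$

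The second lemma constructs bounded noise that hides small multiples of every member of a family of signals. Recall that the \emph{affinity} of two probability laws is $\int\sqrt{\dd P\,\dd P'}$. If it is at least $1-\theta$, their total variation distance is at most $\sqrt{2\theta}$. Let $\xi=(\xi_k)_{k\geq1}$ have independent entries with density $\cos^2(\pi\xi/2)$ on $[-1,1]$.

\begin{lemma}
\label{lem:mask}
Let $V(t;u)$ be smooth in $u\in(\Real/\Z)^2$. Suppose that its $u$-derivatives of order at most six are bounded by $K$ and $K$-Lipschitz in $t$. Then there are functions $V^{(k)}(t)$, each a fixed weighted integral of $V(t;\cdot)$, such that the \emph{mask} $\sum_kk\,\xi_kV^{(k)}(t)$ has the following properties.
\begin{enumerate}
\item It is bounded by $CK$ and is $CK$-Lipschitz.
\item Adding $bV(\cdot\,;u)$ to it amounts to translating $\xi$ by a sequence that depends only on $b$ and $u$. The laws of the translates for $b$ and $-b$ have affinity at least $1-Cb^2$.
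\end{enumerate}
Here $C$ is an absolute constant.
\end{lemma}
{\bf Proof:}
List the real trigonometric monomials $\phi_k(u)$, with $|\phi_k|\leq1$, in order of increasing frequency. Expand $V(t;u)=\sum_k\phi_k(u)V^{(k)}(t)$. For $k\geq2$ the $k$-th frequency has length at least $c\sqrt k$. Hence the supremum and the Lipschitz constant of $V^{(k)}$ are at most $CKk^{-3}$, which proves the first claim.

The required translation of $\xi_k$ is $b\phi_k(u)/k$. The square root of the density is Lipschitz and compactly supported. So the two translates of $\xi_k$ have affinity at least $1-Cb^2/k^2$. Affinities multiply over $k$, which proves the second claim. \hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{thm:lower}:}
We construct random instances whose law does not depend on $h$, and bound their expected regret at each fixed $h$. Averaging over $h$ then yields a deterministic instance. Since $|R_T|\leq CT$, discarding the exceptional event of Lemma~\ref{lem:random} costs only a constant. It suffices to obtain the two terms of the bound from separate instances. In both, $x$ is given by \eqref{eq:x}. Put $g^0:=\mathbf{1}_{[6,6+h)}$, the pulse response of $\e^{-6s}$.

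\smallskip
\emph{Step 1: the term $\log T$.}
Let $F(s)=\e^{-6s}$, which may be known to the controller. Draw $\vartheta$ uniformly from $[0,1]$, and then independent Bernoulli variables $b_i$ with mean $\vartheta$. Put
\[
 \tilde x(t):=\sum_{i\geq1}(1+b_i)\omega_i\varphi(8t-i),\qquad d(t):=\tilde x'(t-6).
\]
Then
\[
 J_T=\int_0^{Th}d^2\,\dd t+\sum_{n<T}\Bigl(hy[n]^2-2y[n]\bigl(\tilde x(nh+h)-\tilde x(nh)\bigr)\Bigr)+O(1).
\]
Given $\vartheta$ and the data available at time $nh$, the difference $\tilde x(nh+h)-\tilde x(nh)$ has mean $-(1+\vartheta)x(nh)$. Compare with the filter whose first coefficient is $-(1+\vartheta)/h$ and whose other coefficients vanish. This gives
\[
 \E R_T\geq\frac1h\sum_{n<T}\E\bigl(hy[n]+(1+\vartheta)x(nh)\bigr)^2-C .
\]
The output $y[n]$ depends on $\vartheta$ only through $b_1,\ldots,b_{16n}$. The mean posterior variance of $\vartheta$ given these variables is $1/(6(16n+2))$. Since $x$ is independent of $\vartheta$ and the $b_i$, we obtain $\E R_T\geq c\log T-C$.

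\smallskip
\emph{Step 2: two secondary paths.}
We work at each fixed $h\in[1,1+\eps]$, so we may enlarge $\eps$ and assume $\eps\geq T^{-1/2}$. We must then prove $\E R_T\geq c/\eps-C$. Put
\[
 \delta^2:=\frac{c_1}{\eps T},\qquad\text{so that}\qquad \delta^2\leq c_1,\quad\delta^4T\leq c_1^2 .
\]
The small constant $c_1\leq1$ is chosen last, and the other constants do not depend on it.

Let $F_1$ have a smooth nonnegative impulse response with integral one and support in $[1,5/4]$. Its pulse response $\psi_h(t)$ is nonnegative and smooth in $(t,h)$. It is supported in $[1,13/4]$ and equals one on $[5/4,2]$. With a uniform sign $\sigma$, take
\[
 F(s):=\e^{-6s}+\sigma\delta F_1(s),\qquad g=g^0+\sigma\delta\psi_h .
\]
Put $y^0[n]:=-x(nh)/h$. We hide $\sigma$ by two kinds of masks, all with independent coefficients.

The \emph{long masks} hide $\psi_h*y^0$. Let $\chi(t):=\max\{1-|t|,0\}$. For $i\geq0$, apply Lemma~\ref{lem:mask} to
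\[
 V_i(t;u):=-\frac{\chi(\eps t-i)}{h_u}\sum_{n\in\Z}\psi_{h_u}(t-t_n)\,x(t_n),
\]
where $h_u:=1+\eps\sin^2\pi u_2$ and $t_n:=i/\eps+(n+u_1)h_u$. This function is periodic in $u$. For $u\in[0,1]^2$, only indices $|n|\leq C/\eps$ contribute, and at most four do so at each $t$. For these indices the $u$-derivatives of $t_n$ are bounded. Thus the lemma applies with an absolute $K$. For the actual period there is $u^i$ with $h_{u^i}=h$ and $\{t_n\}=h\Z$. Hence
\begin{equation}
 \psi_h*y^0=\sum_{i\geq0}V_i(\cdot\,;u^i).
 \label{eq:long}
\end{equation}
At time $t$, a long mask is linear in the restriction of $x$ to $[t-13/4,t-1]$.

The \emph{short masks} hide individual pulses. For $m\geq0$, apply the lemma to
\[
 \psi_{1+\sin^2\pi u_2}\bigl(t-m-\sin^2\pi u_1\bigr).
\]
The $m$-th short mask is supported in $[m+1,m+17/4]$. The pulse $\psi_h(\cdot-nh)$ belongs to the family with $m=\lfloor nh\rfloor$, and distinct $n$ give distinct $m$.

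Let $\vc{\xi}$ collect all mask coefficients, and let $\mathcal{M}(t;x,\vc{\xi})$ be the sum of all masks. Define
\[
 d(t):=x'(t-6)+x(t-2)+\mathcal{M}(t;x,\vc{\xi}).
\]
The supports of the masks have bounded overlap, so Assumption~\ref{ass} holds with an absolute $B$.

\smallskip
\emph{Step 3: expansion of the cost.}
For a bounded output $y$, put $v[n]:=y[n]-y^0[n]$ for $n<T$, and $v[n]:=0$ afterwards. Let $J_T^0$ be the cost of $y^0$. Then
\[
 J_T-J_T^0=\|g*v\|^2-2\sum_nv[n]\,\langle d-g*y^0,\,g(\cdot-nh)\rangle+O(1).
\]
The inner product equals $G[n]+\sigma\delta H[n]+O(\delta^2)$, where
\[
 \begin{split}
 G[n]&:=x(nh+h)+\int_{nh+6}^{nh+6+h}\bigl(x(t-2)+\mathcal{M}(t;x,\vc{\xi})\bigr)\dd t,\\
 H[n]&:=\langle d-g^0*y^0,\,\psi_h(\cdot-nh)\rangle-\langle\psi_h*y^0,\,g^0(\cdot-nh)\rangle .
 \end{split}
\]
Condition on $\sigma$, the seed, the signs $\omega_i$ with $i<8nh+1$, all long-mask coefficients, and the short-mask coefficients with $m\leq nh$. These variables determine the data before time $nh$. By the support properties above, $G[n]$ has conditional mean zero. Hence every bounded causal output, even one that uses $\sigma$, satisfies
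\begin{equation}
 \E(J_T-J_T^0)=\E\Bigl(\|g*v\|^2-2\sigma\delta\sum_nv[n]H[n]+O(\delta^2)\sum_n|v[n]|\Bigr)+O(1).
 \label{eq:cost}
\end{equation}

For $n\geq1$, only the term $x(t-2)$ of $d$ contributes to $\E\,x(nh)H[n]$. Indeed, the masks have mean zero given $x$, and the other terms involve $x$ only at distance at least one from $nh$. Thus
\[
 \E\,x(nh)H[n]=\int\psi_h(t)\,\E\bigl(x(nh)x(nh+t-2)\bigr)\dd t\geq c ,
\]
because the integrand is nonnegative, and is at least $1/2$ on a fixed interval to the left of $t=2$.

Let $\va^\sigma$ have first coefficient $-1/h+\sigma c_2\delta$ and all others zero. Apply \eqref{eq:cost} with $v[n]=\sigma c_2\delta x(nh)$. For a small constant $c_2$, and then small $c_1$, we have $1/4\leq|\va^\sigma|\leq2$ and
\begin{equation}
 \E\bigl(J_T(\va^\sigma)-J_T^0\bigr)\leq-c\,\delta^2T+C .
 \label{eq:comparator}
\end{equation}

\smallskip
\emph{Step 4: the controller cannot obtain this gain.}
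For the given controller, put $\mathcal{E}:=\sum_nv[n]^2$. For small $\delta$ we have $\|g*v\|^2\geq3\mathcal{E}/4$. Also $C\delta^2\sum_n|v[n]|\leq\mathcal{E}/4+C\delta^4T$.

Let $L:=C_2\delta^2T$. Define a stopped controller $\bar y=y^0+\bar v$ by setting $\bar v[n]:=v[n]$ as long as $\sum_{m\leq n}v[m]^2\leq L$, and $\bar v[n]:=0$ afterwards. If $\bar v\neq v$, then $\mathcal{E}>L$. For a large constant $C_2$ this gives
\[
 2\delta\Bigl|\sum_n(v[n]-\bar v[n])H[n]\Bigr|\leq C\delta\sqrt{T\mathcal{E}}\leq\mathcal{E}/2 .
\]
Therefore \eqref{eq:cost} implies
\begin{equation}
 \E(J_T-J_T^0)\geq-2\delta\,\E\Bigl(\sigma\sum_n\bar v[n]H[n]\Bigr)-C .
 \label{eq:stopped}
\end{equation}

By \eqref{eq:long} and Lemma~\ref{lem:mask}, the error of the stopped controller on $[0,Th)$ is
\[
 x'(t-6)+x(t-2)-(g^0*\bar y)(t)+\mathcal{M}(t;x,\vc{\xi}').
\]
Here $\vc{\xi}'$ is obtained by translating the long masks $i\leq2\eps T+1$ with $b=-\sigma\delta$, and the short mask $\lfloor nh\rfloor$ with $b=-\sigma\delta\bar v[n]$. The sign $\sigma$ enters this expression only through $\vc{\xi}'$. By induction, $\bar v[n]$ is a function of the seed, $x$, the translated long masks, and the translated short masks with $m<\lfloor nh\rfloor$. This function is the same for both signs.

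Let $P_\pm$ be the law of the seed, $x$ and $\vc{\xi}'$ given $\sigma=\pm1$. Reveal the seed and $x$, then the long masks, and then the short masks in order. The conditional laws of a translated long mask have affinity at least $1-C\delta^2$. Those of the short mask $\lfloor nh\rfloor$ have affinity at least $1-C\delta^2\bar v[n]^2$. All other conditional laws agree. Along every path, these losses add up to at most
\[
 C\delta^2(\eps T+L)\leq Cc_1 .
\]
Backward induction, using $(1-\theta)(1-\theta')\geq1-\theta-\theta'$, shows that $P_+$ and $P_-$ have affinity at least $1-Cc_1$. Their total variation distance is thus at most $C\sqrt{c_1}$.

Replacing $\vc{\xi}$ by $\vc{\xi}'$ changes each $H[n]$ by at most $C\delta$. After this replacement, $\sum_n\bar v[n]H[n]$ is the same function of the seed, $x$ and $\vc{\xi}'$ for both signs. Since $\sum_n|\bar v[n]|\leq\sqrt{TL}\leq C\delta T$, we get
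\[
 \Bigl|\E\Bigl(\sigma\sum_n\bar v[n]H[n]\Bigr)\Bigr|\leq C\delta T(\sqrt{c_1}+\delta)\leq C\sqrt{c_1}\,\delta T .
\]
With \eqref{eq:comparator} and \eqref{eq:stopped}, this yields
\[
 \E R_T\geq(c-C\sqrt{c_1})\,\delta^2T-C .
\]
As $\delta^2T=c_1/\eps$, a small $c_1$ gives the required bound.

Finally, let $a=0$. Omit the term $x'(t-6)$ and the long masks, and put $y^0=0$ and $\delta^2=c_1T^{-1/2}$. Then $G[n]$ loses its term $x(nh+h)$, and the first coefficient of $\va^\sigma$ becomes $\sigma c_2\delta$. Only the long masks used the condition $h\leq1+\eps$. Steps 3 and 4 therefore give $\E R_T\geq c\sqrt T-C$ for every $h\in[1,2]$. \hfill$\square$

\section{Conclusion}
\label{sec:conc}
In this article, we have shown that a sampled-data ANC system can learn its secondary path without auxiliary noise and without a stochastic noise model. The results require bounded Lipschitz noise independent of the clock, persistent excitation, prior bounds on the path, and comparison filters bounded away from zero. Under these conditions, one random choice of the sampling period reduces the worst-case mean regret from at least order $\sqrt T$ to order $\log T$.

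For $\eps\geq T^{-1/2}$, the upper and lower bounds differ by a factor of at most order $\log T$, and we have not closed this gap. The constants have not been optimized, and the fit \eqref{eq:fit} need not be convex when $\nu>0$. Acoustic feedback to the reference microphone, which would make $x$ depend on the clock, is not covered.

\appendix
\section{Proof of Lemma \ref{lem:clock}}
\label{app:clock}
We use the Carleson--Hunt inequality for Fourier integrals~\cite{Car66,Hun68}; see also~\cite[Ch.~6]{Gra14}. For $f\in L^2(\Real)$, the function
\[
 (\mathcal{C}f)(\omega):=\sup_{t_1<t_2}\Bigl|\int_{t_1}^{t_2}f(t)\e^{\jj\omega t}\dd t\Bigr|
\]
satisfies $\|\mathcal{C}f\|\leq C\|f\|$ with an absolute constant.

First we prove
\begin{equation}
 \int_1^2S_n(h)^2\,\dd h\leq Cn .
 \label{eq:S}
\end{equation}
Fix $b\in\{x,d\}$ and $l\in\Z$. For $\tau\in[l,l+1]$, put $D(t):=x(t)b(t+\tau)$. Let $\varpi$ be the $1$-periodic function equal to $1/2$ on $[0,1/2)$ and to $-1/2$ on $[1/2,1)$. Since $D$ is bounded and Lipschitz,
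\[
 \sum_{i=0}^{2m-1}(-1)^iD(ih/2)=-\int_0^{mh}D'(t)\varpi(t/h)\,\dd t+O(1).
\]
The function $\varpi$ has mean zero and Fourier coefficients $O(1/|k|)$. Hence the modulus of the sum is at most
\begin{equation}
 C+C\sum_{k\geq1}\frac1k\Bigl|\int_0^{mh}D'(t)\e^{2\pi\jj kt/h}\dd t\Bigr| .
 \label{eq:fourier}
\end{equation}

We have $D'(t)=x'(t)b(t+\tau)+x(t)b'(t+\tau)$. In the integral of the first term, write $b(t+\tau)=b(t+l)+\int_l^\tau b'(t+u)\dd u$. In the integral of the second, replace $t$ by $t-\tau$ and write $x(t-\tau)=x(t-l)-\int_l^\tau x'(t-u)\dd u$. For all $m\leq n$, $h\in[1,2]$ and $\tau\in[l,l+1]$, this gives
\[
 \Bigl|\int_0^{mh}D'(t)\e^{\jj\omega t}\dd t\Bigr|\leq\Gamma(\omega),
\]
where, with $I_1:=[0,2n]$ and $I_2:=[l,l+2n+1]$,
\[
 \begin{split}
 \Gamma:={}&\mathcal{C}\bigl(\mathbf{1}_{I_1}x'\,b(\cdot+l)\bigr)+\mathcal{C}\bigl(\mathbf{1}_{I_2}b'\,x(\cdot-l)\bigr)\\
 &+\int_l^{l+1}\Bigl(\mathcal{C}\bigl(\mathbf{1}_{I_1}x'\,b'(\cdot+u)\bigr)+\mathcal{C}\bigl(\mathbf{1}_{I_2}b'\,x'(\cdot-u)\bigr)\Bigr)\dd u .
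 \end{split}
\]
The function $\Gamma$ does not depend on $h$, and $\|\Gamma\|\leq C\sqrt n$. The substitution $\omega=2\pi k/h$ gives
\[
 \int_1^2\Gamma(2\pi k/h)^2\,\dd h\leq Cn/k .
\]
Since $\sum_kk^{-3/2}<\infty$, the supremum of \eqref{eq:fourier} over $m\leq n$ and $\tau\in[l,l+1]$ has norm at most $C\sqrt n$ in $L^2[1,2]$. Summing the squares over $b$ and $l$, with weights $C/(1+l^2)$, proves \eqref{eq:S}.

By the triangle inequality, $\int_1^2\Lambda_n^2\,\dd h\leq Cn$. This proves the first claim. It also shows that
\[
 \sum_{i\geq2}\frac{2^{-i}\Lambda_{2^i}^2}{i(\log i)^2}
\]
is integrable, and hence finite for almost every $h$. Kronecker's lemma gives the second claim.

For the third claim, fix $\theta\in(1/2,1)$. The function $S_n$ is $Cn^2$-Lipschitz in $h$. Divide $[1,2]$ into equal intervals, of length comparable to $n^{\theta-2}$, on which $S_n$ varies by at most $n^\theta/2$. By \eqref{eq:S}, at most $Cn^{3-3\theta}$ of them meet $\{S_n\geq n^\theta\}$. Therefore the set of $h$ with $S_n(h)\geq n^\theta$ for infinitely many $n\in\mathbb{D}$ has Hausdorff dimension at most $3(1-\theta)/(2-\theta)$. Outside this set, $\Lambda_n=O(n^\theta)$ and $\Xi_T=O(T^{2\theta-1})=o(T)$. Letting $\theta\to1$ completes the proof.

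\section{Proof of Lemma \ref{lem:excite}}
\label{app:excite}
First we show that a slow sequence $\vc{c}[n]\in\Real^Q$ satisfies
\begin{equation}
 \sum_{n<T}\bigl(\vc{c}[n]^\top\vc{x}[n]\bigr)^2\geq\frac\lambda8\sum_{n<T}|\vc{c}[n]|^2-CW_T .
 \label{eq:blocks}
\end{equation}
Divide the indices into blocks of length $L:=\lceil2W_T/\lambda\rceil$. On a complete block, the matrix in \eqref{eq:PE} is at least $(\lambda L/2)I$. If the block starts at $kL$, two applications of $|\vc{a}+\vc{b}|^2\geq|\vc{a}|^2/2-|\vc{b}|^2$ give
\[
 \sum\bigl(\vc{c}[n]^\top\vc{x}[n]\bigr)^2\geq\frac\lambda8\sum|\vc{c}[n]|^2-C\sum\bigl|\vc{c}[n]-\vc{c}[kL]\bigr|^2 ,
\]
where the sums run over the block. For $k\geq1$, slowness bounds the last sum by $CL/k^2$. The first block and the final incomplete block cost at most $CL$. This proves \eqref{eq:blocks}.

Now let $p=qf$ be supported in $[0,(M+\nu)h)$. Since $w$ vanishes for $t<0$,
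\[
 \int_0^{Th}(qw)^2\,\dd t\leq16^\nu\int_0^{Th}w^2\,\dd t .
\]
Put $h':=h/(1+\sigma)$. For $\theta\in[0,h')$,
\[
 (qw)(nh+\theta)=\sum_{i\geq0}(-1)^{\sigma i}\,p(\theta+ih')\,\vc{v}\bigl[\lfloor n-ih'/h\rfloor\bigr]^\top\bar X(nh-ih').
\]
Terms with a negative index vanish because $x$ is causal. Let $P(\theta)^2:=\sum_ip(\theta+ih')^2$, so that $\int_0^{h'}P^2\dd\theta=\|p\|^2$.

By \eqref{eq:slow}, replacing every value of $\vc{v}$ in the sum by $\vc{v}[n]$ causes an error of at most $CP(\theta)/(n+1)$. The sum then becomes $\vc{c}_\theta[n]^\top\vc{x}[n]$, where $\vc{c}_\theta[n]$ is the coefficient vector of the polynomial
\[
 \Bigl(\sum_i(-1)^{\sigma i}p(\theta+ih')\,\zeta^{(2-\sigma)i}\Bigr)\Bigl(\sum_{k=0}^Nv_k[n]\,\zeta^{2k}\Bigr)
\]
in $\zeta$, of degree less than $Q$. A product of nonzero polynomials is nonzero. Compactness of the unit spheres therefore gives $|\vc{c}_\theta[n]|\geq cP(\theta)|\vc{v}[n]|$, with $c$ depending only on $M,\nu,N$. When $P(\theta)>0$, the sequence $\vc{c}_\theta[n]/P(\theta)$ is slow, uniformly in $\theta$. By \eqref{eq:blocks},
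\[
 \sum_{n<T}(qw)(nh+\theta)^2\geq P(\theta)^2\Bigl(\frac{c^2\lambda}{16}\sum_{n<T}|\vc{v}[n]|^2-CW_T\Bigr).
\]
Integrating over $\theta\in[0,h')$ and using \eqref{eq:decay} proves the lemma.

\section{Proof of Lemma \ref{lem:random}}
\label{app:random}
Fix $h$. For $k\geq Q$, the entries of $\vc{x}[k]$ are independent, with mean zero and variance one. Thus the bounded matrices $\vc{x}[k]\vc{x}[k]^\top-I$ have mean zero. They are independent as $k$ runs through a residue class modulo $Q$. Hoeffding's inequality, applied to each entry and each class, gives
\[
 \sum_{k=m}^{n-1}\vc{x}[k]\vc{x}[k]^\top\geq\Bigl(n-m-C\sqrt{(n-m)\log T}-C\Bigr)I
\]
with probability at least $1-T^{-7}$. Take a union bound over $0\leq m<n\leq T$ and over a grid of periods with spacing $T^{-2}$. The left-hand side is $CT^2$-Lipschitz in $h$, so the inequality extends to all $h\in[1,2]$ with a larger $C$. Its right-hand side is at least $\bigl((n-m)/2-C\log T\bigr)I$, which proves the lemma.

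\end{document}
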